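# Dantzig–Cottle's Principal Pivoting Method Can Be Exponential on Average Under Random Signs, for Every Selection Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a nondegenerate linear complementarity problem of order $n$ with a P-matrix, and choose the sign constraint on each complementary pair by a fair coin. By a result of Todd, Van der Heyden's variable dimension algorithm then takes $O(n^2)$ pivot steps on average. We construct symmetric positive definite problems, with data of polynomial length, on which Dantzig and Cottle's principal pivoting method takes $2^{\Omega(n)}$ steps from the standard initial basis with probability $1-2^{-\Omega(n^{1/3})}$. The bound holds simultaneously for all choices of the distinguished variables. It also holds for Van der Heyden's algorithm if the initially feasible rows are numbered first. The matrices are specially constructed and ill conditioned.

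KEYWORDS: Linear complementarity problem, principal pivoting, average complexity, sign-invariant model.

ABBREVIATED TITLE: Average Complexity of PPM.

## 1. Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for $w,z\in\mathbb R^n$ with

$$w=q+Mz,\qquad w\ge0,\qquad z\ge0,\qquad w^Tz=0. \tag{1}$$

It has a unique solution when $M$ is a P-matrix, that is, has positive principal minors. It is *nondegenerate* if no $n-1$ columns of $(I,-M)$ have $q$ in their span.

Following Murty [11] and Fathi [7], Birge and Gana [3] proved exponential worst case bounds for Van der Heyden's variable dimension algorithm (VDA) [13] and for Dantzig and Cottle's principal pivoting method (PPM) [5]. One construction served for both, because the methods coincide when only the last component of $q$ is negative. Their paper ends by noting that average behavior is left untreated. Later bounds for PPM [8], and for whole families of simplex rules [4], also concern the worst case.

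The classical setting for average behavior is the *sign-invariant model*, in which Adler and Megiddo [2], Adler, Karp and Shamir [1], and Todd [12] obtained quadratic bounds for linear programming. For LCPs it assumes nondegeneracy, and that $(q,M)$ and $(Sq,SMS)$ have the same distribution for every diagonal matrix $S$ with entries $\pm1$. Todd proved a quadratic bound under every such distribution for the lexicographic Lemke algorithm, which is a form of VDA. Megiddo [9] showed that other rays can meet exponentially many complementary cones on average for general random matrices, although an algorithm need not visit those cones. We know of no earlier analysis of PPM in this model.

We show that Todd's theorem fails exponentially for PPM. For all large $n$ we construct a symmetric positive definite $M$ and a vector $q$ with the following property. For all but a fraction $2^{-\Omega(n^{1/3})}$ of the matrices $S$, every run of PPM on $\mathrm{LCP}(Sq,SMS)$ from $z=0$ takes $2^{\Omega(n)}$ steps. The rule that selects the distinguished variables may even know the solution.

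The cause is the property that makes PPM finite: it never gives up a satisfied constraint. Our theorem applies to a class of paths that have this property up to a limited number of exceptions. The proof uses the property to build reliable complementary pairs from randomly signed ones, in the series-parallel manner of Moore and Shannon's relay networks [10]. These pairs then run a fault tolerant version of Birge and Gana's example.

We also show that the largest possible average for P-matrices lies between $(\sqrt5/2)^n$ and $(3/2)^n$, up to polynomial factors. Finally, any symmetric positive definite parametric LCP with a positive initial right hand side can be reproduced under random signs, at a polylogarithmic cost in order.

## 2. A Geometrical Interpretation of Random Signs

Let $s$ be uniform on $\{-1,1\}^n$ and $S=\operatorname{diag}(s)$. If $(w',z')$ are the variables of $\mathrm{LCP}(Sq,SMS)$, then $(w,z)=(Sw',Sz')$ must satisfy

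$$w=q+Mz,\qquad s_jw_j\ge0,\qquad s_jz_j\ge0,\qquad w_jz_j=0\quad(1\le j\le n). \tag{2}$$

In these coordinates the equations are fixed and only the orthant is random. For symmetric positive definite $M$, we are minimizing $\frac12z^TMz+q^Tz$ over a random orthant.

For a nondegenerate problem (1) with a P-matrix, VDA has the following form.

**VDA.**

Step 0. Set $z=0$.

Step 1. Stop if $w\ge0$. Otherwise let $r$ be the least index with $w_r<0$, and take $z_r$ as the driving variable.

Step 2. Raise the driving variable until $w_r$, or a basic variable of index less than $r$, reaches zero. Exchange these two variables by a pivot. If $w_r$ has left the basis, go to Step 1. Otherwise repeat Step 2, driving the complement of the variable that left.

Both $z_r$ and $w_r$ increase strictly while index $r$ is treated [3, 6], so no basis recurs. For comparison with what follows, we include a proof of Todd's bound in this case.

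**Claim** (Todd [12]). *If $M$ is a P-matrix and $\mathrm{LCP}(q,M)$ is nondegenerate, VDA takes at most $n(n+1)/4$ steps on average on $\mathrm{LCP}(Sq,SMS)$.*

**Proof.** The solution of the subproblem of order $r-1$ does not depend on $s_r$. Hence index $r$ is treated, and its final pivot occurs, with probability $1/2$.

Any other pivot for index $r$ gives a basis containing $z_r,w_r,\dots,w_n$, neither member of one pair $i<r$, and one member of every other pair below $r$. There are at most $(r-1)2^{r-2}$ such bases. In the coordinates (2), each has fixed nonzero basic values, and these prescribe $s_j$ for all $j\le r$ other than $i$. Each basis therefore occurs with probability at most $2^{1-r}$. Index $r$ thus contributes at most $r/2$ steps on average. ∎

We now define the paths to which the lower bound applies. A *path* for (1) is a polygonal curve from $z=0$ to the solution on which, with $w=q+Mz$,

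$$z_j\ge0\quad\text{and}\quad z_jw_j\le0\qquad(1\le j\le n).$$

An index $j$ is *defective* at a point of the path if $w_j<0$ and either $q_j\ge0$ or $z_j>0$. The *defect* of the path is the largest number of indices defective at one point.

**Remarks.**

1. An initially violated row is not defective while its $z_j$ is zero. Any number of such rows may wait to be treated.

2. PPM follows a path of defect at most one (Section 4). VDA can have large defect, since it ignores the rows beyond $r$.

3. Suppose $q>0$. Call $j$ *hard* if $s_j=1$ and *soft* otherwise. The hard rows are the initially feasible ones. In the coordinates (2), a path for $\mathrm{LCP}(Sq,SMS)$ has these properties:

   (P1) Always $z_jw_j\le0$, and $z_j\ge0$ if $j$ is hard.

   (P2) Where $j$ is not defective, $z_jw_j=0$, and $w_j\ge0$ if $j$ is hard.

   (P3) At the start $z=0$. At the end $s_jw_j\ge0$ for all $j$.

## 3. Computational Complexity of Paths with Small Defect

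Throughout this section we use the coordinates (2). We first make a randomly signed problem imitate the parametric LCP

$$V=p+td+NZ,\qquad \min(V_g,Z_g)=0\quad(1\le g\le L), \tag{3}$$

where $N$ is symmetric positive definite and $p>0$.

Replace each index $g$ by $\ell_g\ge1$ *bundles* of $b_g\ge2$ indices each. The new indices are $j=(g,a,i)$, with $1\le a\le\ell_g$ and $1\le i\le b_g$. Let $n_0$ be their number. Given $0<\delta\le1$, put

$$C=\Big\lceil 2+\tfrac14(p+2d)^TN^{-1}(p+2d)\Big\rceil,\qquad \eta=\frac{\delta}{3n_0C},\qquad \gamma=\Big(\frac{\eta}{8C}\Big)^2 .$$

Define linear functions of $z\in\mathbb R^{n_0}$ by

$$\zeta_{ga}=\sum_i z_{gai},\qquad Z_g=\sum_a\zeta_{ga},\qquad t=\sum_{g,a,i}(d_g-i\eta)z_{gai},$$

and set $V=p+td+NZ$. The symmetric positive definite matrix $M$ and the positive vector $q$ are given by

$$z^TMz=t^2+Z^TNZ+\frac1\gamma\sum_{g,a}\Big(\zeta_{ga}-\frac{Z_g}{\ell_g}\Big)^2+\gamma\|z\|_2^2,\qquad q_{gai}=p_g+2i\eta+\xi_{gai}. \tag{4}$$

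Here $\xi$ is any vector with $\xi\ge0$ and $\|\xi\|_2\le\gamma$. The usual choice $\xi=(\omega,\omega^2,\dots,\omega^{n_0})$, with $\omega>0$ small, makes the problem nondegenerate. For rational data, an $\omega$ of polynomial length suffices, since the hyperplanes spanned by columns of $(I,-M)$ have normals of polynomial length.

Call a bundle *closed* if its first index $(g,a,1)$ is hard. The rows in a bundle are nearly equal, and the first is the smallest while $t\le1$. Keeping the first row of a closed bundle nonnegative therefore keeps the others away from zero, whatever their signs. This breaks the symmetry between hard and soft.

**Lemma 1.** *For every $s$, every path for the signed problem (4) has the following properties.*

*(a) For all $g$, $\min(V_g,Z_g)\le\delta$ and $\max(V_g,Z_g)\ge-\delta$.*

*(b) $V_g\ge-\delta$ wherever each bundle of $g$ contains a hard index that is not defective.*

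*(c) Wherever $t\le1$, we have $w_{gai}>w_{ga1}$ for all $i\ge2$. If in addition some closed bundle of $g$ has no defective index, then $Z_g\ge-\delta$.*

*(d) If some closed bundle contains a soft index, then $t>1$ at the end of the path.*

**Proof.** Put $v_{ga}=V_g+(\zeta_{ga}-Z_g/\ell_g)/\gamma$, so that $V_g$ is the mean of $v_{ga}$ over $a$. Differentiating (4) gives

$$w_{gai}=v_{ga}+i\eta(2-t)+\gamma z_{gai}+\xi_{gai}. \tag{5}$$

Also $q^Tz=(p+2d)^TZ-2t+\xi^Tz$. By (P1), $z^TMz+q^Tz\le0$. Completing the squares in $t$, $Z$ and $z$, we obtain

$$(t-1)^2+\frac1\gamma\sum_{g,a}\Big(\zeta_{ga}-\frac{Z_g}{\ell_g}\Big)^2+\frac1\gamma\Big\|\gamma z+\frac\xi2\Big\|_2^2\le 1+\tfrac14(p+2d)^TN^{-1}(p+2d)+\frac\gamma4\le C^2 .$$

Consequently

$$|2-t|\le2C,\qquad |\ell_g\zeta_{ga}-Z_g|\le n_0C\sqrt\gamma\le\delta,\qquad |\gamma z_j+\xi_j|\le2C\sqrt\gamma=\eta/4, \tag{6}$$

and (5) yields

$$|w_{gai}-v_{ga}|\le2n_0C\eta+\eta/4\le\delta. \tag{7}$$

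(a) If $Z_g>\delta$, then every $\zeta_{ga}$ is positive by (6). Each bundle of $g$ then has an index with $z_j>0$, and hence $w_j\le0$. By (7), every $v_{ga}\le\delta$, so $V_g\le\delta$. In the same way, $Z_g<-\delta$ implies $V_g\ge-\delta$.

(b) By (P2) and (7), every $v_{ga}\ge-\delta$.

(c) For $t\le1$ and $i\ge2$, (5) and (6) give $w_{gai}-w_{ga1}\ge\eta/2$. In a closed bundle without defective indices, $w_{ga1}\ge0$. Thus $w_{gai}>0$ and $z_{gai}=0$ for $i\ge2$. It follows that $\zeta_{ga}=z_{ga1}\ge0$, and $Z_g\ge-\delta$ by (6).

(d) At the end, that bundle has $w_{ga1}\ge0\ge w_{gai}$ for some $i\ge2$. By (c), $t>1$. ∎

Fix $k\ge1$. Call $g$ *sound* if it has more than $k$ closed bundles and each of its bundles has more than $k$ hard indices. On any path of defect at most $k$, a sound $g$ satisfies $V_g,Z_g\ge-\delta$ wherever $t\le1$.

We say that $g$ has *reliability* $m\ge1$ if $\ell_g=b_g=12(k+m)$. The number $X$ of heads in $\mu$ fair tosses satisfies

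$$\Pr(X\le k)\le2^k\,\mathbb E\,2^{-X}=2^k(3/4)^\mu\le2^{k-\mu/3}.$$

With $\sigma=k+m\ge2$, reliability $m$ therefore gives

$$\Pr(g\text{ is not sound})\le(12\sigma+1)2^{k-4\sigma}\le2^{-m}. \tag{8}$$

Next we choose (3) to imitate a triangular system. A *circuit* has gates $g=1,\dots,L$ with values $x_g$. The input $y_g$ of gate $g$ is an integer affine function of $t,x_1,\dots,x_{g-1}$ with negative constant term. The output $o$ is an integer affine function of $t$ and $x$. A gate is *exact* when $x_g=\max(y_g,0)$.

Write $x-y=p+td+Bx$. Then $p>0$ and $B$ is unit lower triangular. Let the integer $\beta\ge1$ bound the absolute values of all coefficients of the circuit, and put

$$\Gamma=(1+\beta)^L,\quad R=24\beta\Gamma^3,\quad D=\operatorname{diag}(R,R^2,\dots,R^L),\quad N=BDB^T,\quad \delta=R^{-L-1}. \tag{9}$$

This choice of $N$ is a weighted form of Fathi's symmetrization [7].

A *passage* of a continuous function is an interval on which it stays in $[0,1]$, taking the value $0$ at one end and $1$ at the other. Any interval on which the function has both a value $\le0$ and a value $\ge1$ contains a passage. Whenever we count passages, their interiors are required to be disjoint.

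**Lemma 2.** *Form problem (4) from (9), and let $J$ be an interval of a path on which $0\le t\le1$. Then $\|Z\|_1\le1/(8\beta)$ on $J$. Moreover, there is a continuous function $\hat x$ on $J$ such that, with $\hat y_g=y_g(t,\hat x)$:*

*(i) $\min(\hat y_g,0)\le\hat x_g\le\max(\hat y_g,0)$ for all $g$.*

*(ii) $\hat x_g\ge\hat y_g$ if $V_g\ge-\delta$ throughout $J$, and $\hat x_g\ge0$ if $Z_g\ge-\delta$ throughout $J$.*

*(iii) If $o(t,\hat x)$ has $G$ passages in $J$, the path has at least $G$ segments.*

**Proof.** Put $x=DB^TZ$ and $y=y(t,x)$, so that $V=x-y$. The matrix $B^{-1}$ is unit lower triangular, with absolute column sums at most $\Gamma$. From $Z=B^{-T}D^{-1}x$ we get

$$|R^gZ_g-x_g|\le\Gamma\|x\|_\infty/R .$$

Set $\varepsilon=(1+\Gamma\|x\|_\infty)/R$. Then $Z_g\le\delta$ implies $x_g\le\varepsilon$, and $Z_g\ge-\delta$ implies $x_g\ge-\varepsilon$. Likewise, $V_g\le\delta$ implies $x_g\le y_g+\varepsilon$, and $V_g\ge-\delta$ implies $x_g\ge y_g-\varepsilon$.

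Conditions (i) and (ii) confine $\hat x_g$ to a nonempty interval $I_g(\hat y_g)$, whose endpoints are 1-Lipschitz functions of $\hat y_g$. By the implications above and Lemma 1(a), $x_g$ is within $\varepsilon$ of $I_g(y_g)$. In particular,

$$|x_g|\le\varepsilon+2\beta+\beta\sum_{f<g}|x_f|,$$

so $\|x\|_\infty\le\Gamma(2\beta+\varepsilon)$. Thus $R\varepsilon\le1+\Gamma^2(2\beta+\varepsilon)$, which gives

$$\varepsilon\le6\beta\Gamma^2/R=1/(4\Gamma).$$

Since $\Gamma\ge L\beta$, we also have $\|Z\|_1\le L\Gamma\|x\|_\infty/R\le3L\beta\Gamma^2/R\le1/(8\beta)$.

For $g=1,\dots,L$ in turn, let $\hat x_g$ be the point of $I_g(\hat y_g)$ nearest to $x_g$. This is continuous and satisfies (i) and (ii). Furthermore,

$$|\hat x_g-x_g|\le\varepsilon+\beta\sum_{f<g}|\hat x_f-x_f|.$$

Hence $|\hat x_g-x_g|\le\varepsilon(1+\beta)^{g-1}$, and $|o(t,\hat x)-o(t,x)|\le\varepsilon\Gamma\le1/4$.

Each passage of $o(t,\hat x)$ therefore has an interior point at which $o(t,x)=1/2$, while $o(t,x)\ne1/2$ at its ends. Since $o(t,x)$ is an affine function of $z$, no two of these $G$ points lie on the same segment. ∎

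Giving every gate reliability of order $\log L$ would lose a factor $\log^2n$ in the exponent. To avoid this loss, we use a circuit that tolerates inexact gates. It is built from *blocks*, each with an input $u$.

A block of height $0$ has one gate $x$, with input $2u-1$, and its output is $2u-2x$. A chain of these blocks is, after scaling and reversing the indices, the parametric problem (13) of Birge and Gana [3].

A block of height $h\ge1$ has two *children* of height $h-1$. The first receives $3u-1$, and the second receives the output of the first. Let $o'$ be the output of the second. The block also has two gates of its own, $x'$ and $x''$, with inputs $3u-1$ and $3u-2$. Its output is

$$o'+3A_{h-1}^2\,(3u-1-x'+x''),\qquad\text{where } A_0=6,\quad A_h=30A_{h-1}^2. \tag{10}$$

If all gate values are zero and $u\le0$, induction shows that all gate inputs are negative and the output is nonpositive. A block with input $u=2t-1$ is therefore a circuit.

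**Lemma 3.** *Let the input and the gate values of a block of height $H\ge1$ vary continuously on an interval, with $|x_g|\le|y_g|$ for every gate. Call a block intact if its own gates are exact throughout. Suppose that, for each $0\le h\le H$, the number $F_h$ of blocks of height $h$ that are not intact satisfies*

$$F_h<\frac{2^{H-h}}{8(h+1)^2}. \tag{11}$$

*Then every passage of the input contains at least $2^{2^{H-1}}$ passages of the output.*

**Proof.** Every block of height $h$ satisfies

$$1+|\text{output}|\le A_h(1+|u|).$$

This is immediate for $h=0$. For $h\ge1$ it follows by induction from (10), since $1+|o'|\le A_{h-1}^2(1+|3u-1|)\le3A_{h-1}^2(1+|u|)$ and $|3u-1-x'+x''|\le9(1+|u|)$.

Say that a block has *gain* $G$ if every passage of its input contains at least $G$ passages of its output. An intact block of height $0$ maps $0,\frac12,1$ to $0,1,0$, so it has gain $2$.

In an intact block of greater height, the expression $3u-1-x'+x''$ equals $-1$ at $u=0$ and $1$ at $u=1$. At both values, $1+|o'|\le3A_{h-1}^2$. The output is thus negative at $u=0$ and at least $1$ at $u=1$. So the block has gain $1$, whatever its children do.

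The same expression vanishes for $\frac13\le u\le\frac23$. Every passage of $u$ contains a passage of $3u-1$, and there the output equals $o'$. So the intact block also has the product of its children's gains.

View the blocks as a binary tree. The root is intact by (11). By induction it has gain $2^\lambda$, where $\lambda$ counts the leaves all of whose proper ancestors have two intact children. A block of height $h$ that is not intact excludes only the $2^{h+1}$ leaves below its parent. Therefore

$$\lambda\ge2^H-\sum_h2^{h+1}F_h\ge2^H\Big(1-\frac14\sum_{h\ge0}\frac1{(h+1)^2}\Big)\ge2^{H-1}.\qquad∎$$

**Theorem.** *There is an absolute constant $c>0$ with the following property. Let $n$ and $k$ be positive integers with $\nu=cn/k^2\ge1$. In time polynomial in $n$, one can construct a nondegenerate rational $\mathrm{LCP}(q,M)$ of order $n$, with $M$ symmetric positive definite, such that with probability at least $1-2^{1-\nu^{1/3}}$ every path of defect at most $k$ for $\mathrm{LCP}(Sq,SMS)$ has at least $2^\nu$ segments.*

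**Proof.** Take a block of height $H$ with input $u=2t-1$, and form (9) and (4). Give the gates belonging to each block of height $h$ itself the reliability

$$m_h=1+8(h+1)^2\big(\lceil2^{h/3}\rceil+2\big).$$

The series $\sum_hm_h^22^{-h}$ converges. So for an absolute integer constant $C_0$, the order is

$$n_0\le\sum_{h=0}^H2\cdot2^{H-h}\cdot144(k+m_h)^2\le C_0k^22^H .$$

Put $c=1/(4C_0)$ and choose $H$ with $2\nu\le2^H<4\nu$. Then $H\ge1$ and $n_0\le n$.

To reach order $n$, append an identity block to $M$ and ones to $q$. Deleting these coordinates from a path increases neither its defect nor its number of segments, so we may ignore them. The circuit has $L<3\cdot2^H$ gates, and $A_h=180^{2^h}/30$. Hence all numbers in (9) and (4) have polynomial length and can be computed in polynomial time.

By (8), a block of height $h$ has an unsound gate of its own with probability at most $2^{1-m_h}$. These events are independent. Write $T_h=2^{H-h}$ and $\theta_h=1/(8(h+1)^2)$. The probability that at least $\theta_hT_h$ of the $T_h$ blocks of height $h$ are affected is at most

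$$2^{T_h}\,2^{(1-m_h)\theta_hT_h}\le2^{-T_h(2^{h/3}+1)}\le2^{-2^{H/3}}2^{-T_h}.$$

The sum of these bounds over $h$ is less than $2^{-2^{H/3}}$.

Each bundle, independently, has a hard first index and a soft second index with probability $1/4$. There are at least $3\cdot2^H$ bundles, so the probability that none has this pattern is at most $2^{-2^H}$. The exceptional events together have probability at most $2^{1-\nu^{1/3}}$.

Fix $s$ outside these events, and take any path of defect at most $k$. It starts at $t=0$, and it ends with $t>1$ by Lemma 1(d). It therefore contains a passage $J$ of $u=2t-1$. By Lemma 1(b),(c) and Lemma 2(i),(ii), every sound gate is exact for $\hat x$ on $J$, and every gate satisfies $|\hat x_g|\le|\hat y_g|$. Thus (11) holds. Lemma 3 and Lemma 2(iii) give at least $2^{2^{H-1}}\ge2^\nu$ segments. ∎

## 4. Average Behavior of Dantzig–Cottle's Method

We recall PPM for a nondegenerate problem (1) with a P-matrix [5, 6].

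**Principal Pivoting Method.**

Step 0. Set $z=0$.

Step 1. Stop if $w\ge0$. Otherwise begin a major cycle: choose any $w_r<0$ as the distinguished variable, and take $z_r$ as the driving variable.

Step 2. Raise the driving variable until $w_r$ rises to zero or a nonnegative basic variable falls to zero. Exchange these two variables by a pivot. If $w_r$ has left the basis, go to Step 1. Otherwise repeat Step 2, driving the complement of the variable that left.

Nonnegative variables stay nonnegative. Within a major cycle, $z_r$ and $w_r$ increase strictly and every other pair is complementary. A *run* is an execution with any sequence of choices in Step 1.

**Corollary.** *Take the problem of the Theorem with $k=1$ and $cn\ge1$. With probability at least $1-2^{1-(cn)^{1/3}}$, both of the following hold for $\mathrm{LCP}(Sq,SMS)$.*

*(a) Every run of PPM takes at least $2^{cn}$ steps.*

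*(b) VDA takes at least $2^{cn}$ steps under every numbering that puts the initially feasible rows first.*

*Under any numbering chosen independently of $s$, VDA takes at most $n(n+1)/4$ steps on average.*

**Proof.** In (a) and (b), $z$ and the initially feasible components of $w$ stay nonnegative. The only pair that can fail to be complementary is pair $r$, for which $z_r\ge0\ge w_r$. The algorithm thus follows a path of defect at most one, with one segment per step. The last assertion is the Claim of Section 2. ∎

The constant $c$ is very small. For the expectation alone, a simpler construction gives an explicit rate. It uses two copies of each index of Birge and Gana's problem.

**Proposition 1.** *For every even $n$ there is a nondegenerate symmetric positive definite problem of order $n$ for which the shortest run of PPM has average length, over $s$, at least*

$$\tfrac12\big((5/4)^{n/2}-1\big).$$

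*For every nondegenerate problem of order $n$ with a P-matrix, the longest run has average length at most $(1+n^2/4)(3/2)^n$.*

**Proof.** Take a chain of $L=n/2$ blocks of height $0$ with input $u=2t-1$. Form (9) and (4) with $\ell_g=1$ and $b_g=2$. Suppose that every bundle has a hard index and that some closed bundle has a soft index. By Lemma 1(d), any run contains a passage $J$ of $u$, on which $\frac12\le t\le1$.

No point of $J$ is complementary. At such a point, Lemma 1(c) would allow at most one nonzero $z_j$ in each bundle. Lemma 2 would then give

$$t\le(\beta+2\eta)\|Z\|_1\le3/8.$$

Hence $J$ lies within one major cycle, and only its distinguished index $r$ is defective on $J$. This index is soft.

By Lemma 1(b) and Lemma 2, every gate has $\hat x_g=\hat y_g$ whenever $\hat y_g\ge0$. Every block therefore maps $\frac12$ to $1$ and $1$ to $0$, and so has gain $1$. By Lemma 1(c), a block whose bundle is closed and does not contain $r$ is intact, and so has gain $2$. If $\kappa$ bundles are closed, the run has at least $2^{\kappa-1}$ steps.

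The sign patterns $(+,+)$, $(+,-)$, $(-,+)$ of a bundle each have probability $1/4$, and they contribute factors $2$, $2$, $1$. Excluding the sign vectors in which $(+,-)$ never occurs, we get an average of at least $\frac12\big((5/4)^L-(3/4)^L\big)$.

For the upper bound, note that no basis recurs in a run. Fix the set $\alpha$ of indices whose $z_j$ is basic. There is one complementary basis with this set. There are at most $n^2/4$ bases with one pair in $\alpha$ wholly basic, one pair outside $\alpha$ wholly nonbasic, and one basic member in every other pair. Each basis prescribes $s_j$ for $j\in\alpha$, so it can occur with probability at most $2^{-|\alpha|}$. Finally, $\sum_\alpha2^{-|\alpha|}=(3/2)^n$. ∎

Lemma 1 also transfers other worst case examples to the random model.

**Proposition 2.** *Let $N$ be symmetric positive definite of order $L\ge2$, and let $p>0$. Suppose the solution $Z^*(t)$ of $\mathrm{LCP}(p+td,N)$ has $P$ maximal intervals of linearity in $[0,1]$. Then there is a nondegenerate symmetric positive definite problem of order $O(L\log^2L)$ for which, with probability at least $1-1/L$ over $s$, every run of PPM takes at least $P$ steps.*

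**Proof.** Use (4) with $k=1$ and reliability $\lceil\log_2(2L^2)\rceil$ for every $g$. The probability that some $g$ is unsound, or that no closed bundle has a soft index, is at most $1/(2L)+(3/4)^{24L}\le1/L$.

Outside this event, every run contains a passage $J$ of $t$. By Lemma 1, the componentwise minimum $\rho=\min(V,Z)$ satisfies $\|\rho\|_\infty\le\delta$ on $J$. The vector $Z-\rho$ solves

$$\mathrm{LCP}\big(p+td+(N-I)\rho,\;N\big).$$

The solution of a positive definite LCP is a Lipschitz function of its right hand side [6]. Hence $\|Z-Z^*(t)\|=O(\delta)$ on $J$, with a constant depending only on $N$.

Choose $P$ points of $J$ at which $t$ equals the midpoints of the $P$ intervals. If two of them lay on one segment, $Z^*$ would be within $O(\delta)$ of an affine function between two of these midpoints. It is not affine there, so this is impossible once $\delta$ is small enough. ∎

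## 5. Conclusion

VDA and PPM share the worst case example of Birge and Gana, but the sign-invariant model separates them exponentially, even for strictly convex quadratic programs. On P-matrices, VDA with a fixed numbering is quadratic on average under every distribution in the model. There is a distribution under which PPM is exponential with probability tending to one, and no selection rule avoids this. Allowing $k$ defective indices still leaves a superpolynomial bound whenever $k=o(\sqrt{n/\log n})$.

The lower bounds rely on nearly equal rows, and therefore on ill conditioned matrices. They do not determine the behavior of PPM on well conditioned matrices, or on matrices generated from independent, identically distributed entries.
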